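\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Pearson's Normalized $\chi^2$ Statistic in One Pass:\\ Nearly Tight Space Bounds and an Exponential Quantum Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The standard measure of dependence in an $n\times n$ contingency table is Pearson's $\chi^2$ statistic, whose normalization to $[0,1]$ is Cram\'er's $V^2$. Unlike the $\ell_2$ independence metric, it weights each cell by marginals that are unknown until the stream of samples ends.

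\noindent We determine the one-pass space needed to estimate $V^2$ with additive error $\epsilon$, for every $\epsilon$ below an absolute constant. Up to factors polylogarithmic in $n$ and the stream length, it is $\min\{\sqrt n/\epsilon,\,n^2\}$ bits for classical algorithms and $\min\{\epsilon^{-2},\,\sqrt n/\epsilon,\,n^2\}$ qubits for quantum algorithms. The upper bounds allow deletions, and the lower bounds hold on worst-case insertion-only streams of length $\OO(n^{5/2})$. For small constant $\epsilon$ and streams of polynomial length, quantum memory thus gives an unconditional exponential saving. Our method also estimates the variance of the pointwise mutual information, and it extends the polylogarithmic-space quantum $0.4844$-approximation of the Max-DiCut value to streams with deletions.
\end{abstract}

\section{Introduction}
This paper asks how much memory it takes to compute Pearson's $\chi^2$ statistic from a stream of samples $(i,j)\in[n]^2$ of two random variables. Let $n_{i,j}$ be the number of copies of $(i,j)$, let $a_i$ and $b_j$ be the row and column sums of this table, and let $m$ be its total. With the convention $0/0=0$, define
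$$\Phi=\sum_{i,j}\frac{n_{i,j}^2}{a_ib_j},\qquad \chi^2=\sum_{i,j}\frac{(n_{i,j}-a_ib_j/m)^2}{a_ib_j/m}=m(\Phi-1),\qquad V^2=\frac{\Phi-1}{n-1}.$$
Cram\'er's $V^2$ is $0$ when the table is the product of its marginals, and $1$ when it is a permutation matrix.

Three other measures of dependence are known to have small sketches: the $\ell_1$ and $\ell_2$ differences between the joint and product distributions, and, with additive error, the mutual information \cite{IM,BO}. Gu and Zhang \cite{GZ} list $\chi^2$ next to the two differences as a quantity that the full $n\times n$ counter matrix provides. They compress that matrix by hashing, but recover only the $\ell_2$ difference from it. The difficulty with $\chi^2$ is the weight $1/(a_ib_j)$, which may depend on samples that arrived long before $(i,j)$.

We show that this difficulty is real for classical memory and that quantum memory removes it. The contributions are as follows.
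\begin{enumerate}
\item \textbf{A quantum counter matrix.} It estimates $V^2$ within $\pm\epsilon$ in one pass with $\tO(\epsilon^{-2})$ qubits, even if samples can be deleted (theorem \ref{thm:quantum}).
\item \textbf{Matching bounds in both models.} For all $\epsilon\le 2^{-14}$, and worst-case streams whose length is allowed to reach $7n^{5/2}$, the one-pass space complexity is
$$\widetilde\Theta\big(\min\{\sqrt n/\epsilon,\ n^2\}\big)\text{ bits},\qquad \widetilde\Theta\big(\min\{\epsilon^{-2},\ \sqrt n/\epsilon,\ n^2\}\big)\text{ qubits}$$
(theorem \ref{thm:main}).
\item \textbf{Other statistics.} In a directed multigraph given by insertions and deletions, the same method additively estimates the average over edges of any bounded Lipschitz function of the log-multiplicity and the endpoints' log-degrees and out-degree fractions (theorem \ref{thm:general}). We apply this to pointwise mutual information and to Max-DiCut.
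\end{enumerate}
Table \ref{tab:notation} collects the notation.

\begin{table}[H]
\centering
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$n$ & Number of possible values of each variable\\
$N$ & Upper bound on the number of updates\\
$n_{i,j},\ a_i,\ b_j,\ m$ & Final cell count, row sum, column sum and total\\
$\tau_L(x)$ & The tent function $\max\{0,1-|x|/L\}$\\
$\Upsilon,\ B$ & Output of one run, and number of runs\\
$\lVert\cdot\rVert$ & Euclidean norm\\
$\tO,\ \widetilde\Theta$ & Bounds up to a factor $\poly(\log(nN))$\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\section{Related Work}
\subsection{Classical Sketches for Independence}
Indyk and McGregor \cite{IM} introduced the streaming problem. They gave a $(1\pm\epsilon)$-approximation of the $\ell_2$ difference, an $\OO(\log n)$-approximation of the $\ell_1$ difference, and an additive approximation of the mutual information. Braverman and Ostrovsky \cite{BO} obtained a $(1\pm\epsilon)$-approximation for $\ell_1$, and Li, Woodruff and Yasuda \cite{LWY} improved its dependence on the number of variables. The counter matrix of \cite{GZ} merges rows and columns at random and gives an unbiased estimate of the squared $\ell_2$ difference. None of these algorithms handles Pearson's weights, and we know of no earlier space bounds for the additive estimation of $V^2$.

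\subsection{Quantum Streaming}
Exponential space advantages were first proved for specially constructed problems \cite{LeGall,GKKRW}. Kallaugher \cite{Kal} found a polynomial advantage for triangle counting. The work closest to ours is that of Kallaugher, Parekh and Voronova \cite{KPV}. Building on the classical algorithm of \cite{SSSV}, they $0.4844$-approximate the Max-DiCut value with polylogarithmically many qubits, whereas any constant ratio above $4/9$ needs $\Omega(\sqrt n)$ classical bits \cite{CGV}. Their algorithm makes a measurement whenever an edge arrives and is designed for insertion-only streams. Later advantages include Max-$k$SAT \cite{WY}, entropy estimation with several passes \cite{Feng}, and learning tasks on random samples \cite{Zhao}.

From \cite{GKKRW,KPV} we take the idea of letting the two endpoints of an edge interfere. The new ingredient is a way to do so with counters that are only added to, with no measurement until the stream ends. This allows deletions, and for $\chi^2$ it gives an exactly unbiased estimator.

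We also borrow several techniques. Our final measurement is the Forrelation test \cite{AA}. Writing a convex function as a mixture of tents goes back to P\'olya and is used in random binning \cite{RR}. Our classical lower bound adapts the Fourier argument of \cite{GKKRW} to a noisy hidden matching problem; see \cite{KMTWZ} for another noisy variant. Encoding bits in Hadamard rows, as in our quantum lower bound, appears in lower bounds for cut sketches \cite{Cheng}.

\section{Preliminaries}
A stream consists of at most $N$ updates $(i,j,\nu)$ with $\nu=\pm1$, each adding $\nu$ to $n_{i,j}$. The final counts are nonnegative and not all zero. The algorithm knows $n,N\ge2$ and $\epsilon$, reads the stream once, and must succeed with probability $2/3$ on every stream. The input is classical in both models. Our upper bounds count all stored bits and qubits, including random seeds. Our lower bounds hold even if random bits are free.

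Estimating $V^2$ within $\epsilon$ is the same as estimating $\Phi$ within $\epsilon(n-1)$. Since $n_{i,j}\le\min\{a_i,b_j\}$,
\begin{equation}\label{eq:lines}
\text{the terms of $\Phi$ in any one row, or any one column, sum to at most $1$.}
\end{equation}
We use the following known results.
\begin{enumerate}
\item[(F1)] \textbf{CountSketch} \cite{AMS,CCF}. There is a random $d\times n$ matrix $S$ with entries in $\{0,\pm1\}$ and a seed of $\OO(\log(nd))$ bits such that $\langle Su,Sy\rangle$ has mean $\langle u,y\rangle$ and variance at most $2\lVert u\rVert^2\lVert y\rVert^2/d$.
\item[(F2)] \textbf{Count-Min} \cite{CM}. For a nonnegative vector $y\in\mathbb Z^n$, a linear sketch with $\OO(d\log(n/\delta))$ counters gives, with probability $1-\delta$, estimates satisfying $y_j\le\hat y_j\le y_j+\lVert y\rVert_1/d$ for all $j$.
\item[(F3)] \textbf{Perfect $\ell_2$ sampling} \cite{JW}. Let $y\in\mathbb Z^D\setminus\{0\}$ be given by $\poly(D)$ insertions and deletions, and let $c$ be a constant. An algorithm with $\OO(\log^3D\log\delta^{-1})$ bits fails with probability at most $\delta$, and otherwise returns $j$ with probability $y_j^2/\lVert y\rVert^2\pm\OO(D^{-c})$.
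\item[(F4)] \textbf{Random access codes} \cite{Nayak}. If a uniformly random bit of a uniformly random $D$-bit string can be recovered from a quantum encoding with probability $3/4$, then the encoding has $\Omega(D)$ qubits.
\item[(F5)] \textbf{Hypercontractivity} \cite{KKL,GKKRW}. Let $A\subseteq\{0,1\}^D$ have density at least $2^{-c}$, and put $\widehat A(S)=\E_{x\in A}(-1)^{\sum_{u\in S}x_u}$. Then $\sum_S\mu^{|S|}\widehat A(S)^2\le4^{\mu c}$ for $\mu\in[0,1]$. By Parseval's identity, also $\sum_S\widehat A(S)^2\le2^c$.
\end{enumerate}

\section{Quantum Counter Matrix Algorithm}
Empty rows and columns do not affect $\Phi$. In this section we therefore take $n$ to be a power of two and regard $[n]$ as a vector space over $\mathbb F_2$.

Hashing the columns by $j\mapsto r\cdot j$ gives an $n\times2$ counter matrix. The two counters in its row $i$ have sum $a_i$ and a difference that we call $z_{i,r}$. Hashing the rows instead gives differences $z'_{s,j}$:
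$$z_{i,r}=\sum_j(-1)^{r\cdot j}n_{i,j},\qquad z'_{s,j}=\sum_i(-1)^{s\cdot i}n_{i,j}.$$
The plan is \textbf{to keep a single line of such a counter matrix, in superposition over the line and the hash function}. Each counter starts in a blurred state
$$\ket{\varphi_L}=L^{-1/2}\big(\ket0+\ket1+\dots+\ket{L-1}\big),$$
whose width $L$ is drawn according to the weights
$$w_L=\frac{2L}{L^2-1}\quad(2\le L\le N),\qquad w_{2N+1}=\frac{(2N+1)^2}{N(N+1)}.$$
All other $w_L$ are zero. Put $\Lambda=2\sum_Lw_L=\OO(\log N)$. Let $H$ be the Hadamard transform on $[n]^2$, whose entry between $(i,r)$ and $(s,j)$ is $(-1)^{i\cdot s+r\cdot j}/n$.

\begin{algorithm}[H]
\caption{Estimating $\Phi$ (one run)}\label{alg}
Draw $(L_0,\beta_0),(L_1,\beta_1)$ independently, each equal to $(L,\beta)$ with probability $w_L/\Lambda$, for $\beta=\pm1$\;
Put a flag $\sigma\in\{0,1\}$ and an index $(u,v)\in[n]^2$ in uniform superposition\;
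Prepare counters $C_1,C_2$ in $\ket{\varphi_{L_0}}$ and counters $C_3,C_4$ in $\ket{\varphi_{L_1}}$\;
\For{each update $(i,j,\nu)$}{
Controlled on $\sigma=0$ and $u=i$: add $\nu$ to $C_1$ and $\nu(-1)^{v\cdot j}$ to $C_2$\;
Controlled on $\sigma=1$ and $v=j$: add $\nu$ to $C_3$ and $\nu(-1)^{u\cdot i}$ to $C_4$\;
}
Controlled on $\sigma=0$: subtract $\beta_0L_0$ from $C_2$ and apply $H$ to the index\;
Controlled on $\sigma=1$: subtract $\beta_1L_1$ from $C_4$\;
Measure the flag in the basis $(\ket0\pm\ket1)/\sqrt2$, obtaining $\zeta=\pm1$\;
\Return $\Upsilon=n\Lambda^2\beta_0\beta_1\zeta$\;
\end{algorithm}

We make $B$ independent runs in parallel and average their outputs.

\subsection{Analysis}
The analysis shows that
\begin{itemize}
\item $\Phi$ is a correlation between the row counters and the column counters (lemma \ref{lem:forr}),
\item blurred counters evaluate tent functions (lemma \ref{lem:run}), and
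\item tent functions carry out exact division (lemma \ref{lem:div}).
\end{itemize}

\begin{lemma}[Correlation Identity]\label{lem:forr}
Let $F(i,r)=z_{i,r}/a_i$ and $G(s,j)=z'_{s,j}/b_j$. Then $\langle HF,G\rangle=n\Phi$.
\end{lemma}
\begin{proof}
Fourier inversion gives $\sum_r(-1)^{r\cdot j}F(i,r)=n\,n_{i,j}/a_i$ and $\sum_s(-1)^{i\cdot s}G(s,j)=n\,n_{i,j}/b_j$. Multiply the two identities, sum over $(i,j)$, and divide by $n$.
\end{proof}

We state the second step in general form, since we will use it twice.

\begin{lemma}[Blurred Counters]\label{lem:run}
Let $I=\{0,1\}^q$ and let $k$ be a constant. For $\sigma\in\{0,1\}$, $t\in[k]$ and $\omega\in I$, let $c_{\sigma,t}(\omega)$ be a linear form in the counts, with integer coefficients in $[-2,2]$. Let the widths $L_{\sigma,t}\ge1$ and the offsets $p_{\sigma,t}$ be integers of size $\OO(N)$, and let $U_0,U_1$ be orthogonal matrices on $\mathbb R^I$. Define
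$$v_\sigma(\omega)=\prod_{t=1}^k\tau_{L_{\sigma,t}}\big(c_{\sigma,t}(\omega)-p_{\sigma,t}\big).$$
A one-pass algorithm can output $\zeta=\pm1$ with $\E[\zeta]=\langle U_0v_0,U_1v_1\rangle/|I|$. It uses $q+\OO(\log N)$ qubits, besides the space needed to compute the coefficients and apply $U_0,U_1$.
\end{lemma}
\begin{proof}
Put a flag $\sigma$ and an index $\omega$ in uniform superposition. Prepare $2k$ counters, with counter $(\sigma,t)$ in state $\ket{\varphi_{L_{\sigma,t}}}$. They count modulo a number of size $\OO(N)$ that exceeds every possible value of $L_{\sigma,t}+|c_{\sigma,t}(\omega)-p_{\sigma,t}|$.

For each update, controlled on $(\sigma,\omega)$, add the change in $c_{\sigma,t}(\omega)$ to counter $(\sigma,t)$ for every $t$. This permutes the basis states. At the end, controlled on $\sigma$, subtract the offsets $p_{\sigma,t}$ and apply $U_\sigma$ to the index. The state is then $(\ket0\ket{\Psi_0}+\ket1\ket{\Psi_1})/\sqrt2$, where
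$$\ket{\Psi_\sigma}=|I|^{-1/2}\sum_\omega U_\sigma\ket\omega\otimes\ket{\psi_{\sigma,\omega}}.$$
In $\ket{\psi_{\sigma,\omega}}$, counter $(\sigma,t)$ is shifted by $c_{\sigma,t}(\omega)-p_{\sigma,t}$, and the counters of the other side are untouched.

Two intervals of $L$ integers that differ by a shift of $x$ share $\max\{0,L-|x|\}$ points. So $\ket{\varphi_L}$ has inner product $\tau_L(x)$ with its shift by $x$. Hence $\langle\psi_{0,\omega}|\psi_{1,\omega'}\rangle=v_0(\omega)v_1(\omega')$, and $\langle\Psi_0|\Psi_1\rangle=\langle U_0v_0,U_1v_1\rangle/|I|$. Measuring the flag in the basis $(\ket0\pm\ket1)/\sqrt2$ gives a sign with this mean.
\end{proof}

\begin{lemma}[Exact Division]\label{lem:div}
For integers $a,z$ with $|z|\le a\le N$,
$$\frac za=\sum_L\sum_{\beta=\pm1}\beta\,w_L\,\tau_L(a)\,\tau_L(z-\beta L).$$
\end{lemma}
\begin{proof}
Only widths $L>a$ contribute. For these $|z|<L$, so $\tau_L(z-L)-\tau_L(z+L)=z/L$. The right side is therefore $z\,g(a)$, where
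$$g(a)=\sum_L\frac{w_L}{L^2}\max\{0,L-a\}.$$
This settles the case $a=z=0$. It remains to show that $g(a)=1/a$ for $1\le a\le N$.

At $a=N$ and $a=N+1$ only $L=2N+1$ contributes, and it gives $g(N)=1/N$ and $g(N+1)=1/(N+1)$. For $2\le a\le N$,
$$g(a-1)-2g(a)+g(a+1)=\frac{w_a}{a^2}=\frac{2}{a(a^2-1)}=\frac1{a-1}-\frac2a+\frac1{a+1}.$$
Downward induction on $a$ finishes the proof.
\end{proof}

\begin{lemma}[Unbiased Estimator]\label{lem:unbiased}
Algorithm \ref{alg} satisfies $\E[\Upsilon]=\Phi$ and $|\Upsilon|=n\Lambda^2$.
\end{lemma}
\begin{proof}
Once the widths and signs are drawn, the algorithm is the procedure of lemma \ref{lem:run} with $|I|=n^2$, $U_0=H$, $U_1$ the identity, and
$$v_0(i,r)=\tau_{L_0}(a_i)\,\tau_{L_0}(z_{i,r}-\beta_0L_0),\qquad v_1(s,j)=\tau_{L_1}(b_j)\,\tau_{L_1}(z'_{s,j}-\beta_1L_1).$$
Lemma \ref{lem:div} gives $\E[\Lambda\beta_0v_0]=F$ and $\E[\Lambda\beta_1v_1]=G$. The two draws are independent, so $\E[\Upsilon]=n\langle HF,G\rangle/n^2=\Phi$ by lemma \ref{lem:forr}.
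\end{proof}

\begin{theorem}[Quantum Counter Matrix]\label{thm:quantum}
For $\epsilon,\delta\in(0,1/2)$, a one-pass quantum algorithm estimates $V^2$ within $\pm\epsilon$ with probability $1-\delta$, on streams with insertions and deletions, using
$$\OO\big(\epsilon^{-2}\log^4N\,\log(nN)\,\log\delta^{-1}\big)$$
qubits.
\end{theorem}
\begin{proof}
Padding at most doubles $n$. By lemma \ref{lem:unbiased} and Hoeffding's inequality, the mean of $B=\OO(\epsilon^{-2}\Lambda^4\log\delta^{-1})$ runs is within $\epsilon(n-1)$ of $\Phi$ with probability $1-\delta$. Each run uses $\OO(\log(nN))$ qubits.
\end{proof}

\subsection{Implementation}
To prepare $\ket{\varphi_L}$, take the uniform superposition up to the next power of two, measure whether the value is below $L$, and repeat until it is. The updates are reversible arithmetic on $\OO(\log(nN))$ bits, and the last steps add only controlled Hadamard gates. Each run therefore takes polylogarithmic time per update.

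The counters are only ever shifted, so measuring them in the Fourier basis commutes with the whole computation. We may make this measurement at the start. Each counter then becomes a classical random frequency, and each addition becomes a phase gate. In this form a run needs $2\log_2n+1$ qubits between updates, together with $\OO(\log N)$ classical bits.

\section{Results}
We now give a classical algorithm, prove lower bounds in both models, and compare the two.

\subsection{A Classical Algorithm}
\begin{theorem}[Classical Upper Bound]\label{thm:classical}
For $\epsilon\in(0,1)$, a one-pass classical algorithm estimates $V^2$ within $\pm\epsilon$, on streams with insertions and deletions, using $\tO(\min\{\sqrt n/\epsilon,n^2\})$ bits.
\end{theorem}
\begin{proof}
If $\epsilon\le n^{-3/2}$, store the table. Otherwise it suffices to estimate $\Phi$ within $\OO(\epsilon n)$ and rescale $\epsilon$. Let $t_{i,j}=a_i/b_j$ if $0<a_i\le b_j$, and $t_{i,j}=0$ otherwise. The cells with $a_i\le b_j$ contribute
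$$\Phi'=\sum_{i,j}\phi_{i,j},\qquad \phi_{i,j}=t_{i,j}\,n_{i,j}^2/a_i^2.$$
We estimate $\Phi'$. The cells with $b_j<a_i$ are handled in the same way after transposing.

A \emph{probe} of a streamed vector $y$ consists of $Z=\lVert Sy\rVert^2$, from (F1) with $d=1$, and an independent sample $J$ from (F3). We will use at most $2n$ independent probes. Pad the dimension to a large multiple of $nN$ and take $\delta$ polynomially small. Then each probe takes $\tO(1)$ bits, and we may treat all samples as exact at a total cost of $0.01$ in failure probability. For weights $t\in[0,1]^n$ that do not depend on the probe's coins,
\begin{equation}\label{eq:probe}
\E[t_JZ]=\sum_jt_jy_j^2,\qquad \E[(t_JZ)^2]\le3\lVert y\rVert^4 .
\end{equation}
If $y=0$, then $Z=0$ and $J$ is irrelevant.

\textbf{Case 1: $\epsilon\ge n^{-1/2}$.} Put each row in a set $R$, and each column in a set $C$, independently with probability $p=1/(\epsilon\sqrt n)$. Give up if $|R|+|C|>200pn$, which has probability at most $0.01$. Maintain the exact sums of the chosen rows and columns. For each $i\in R$, keep a probe $(Z_i,J_i)$ of row $i$ restricted to $C$. This takes $\tO(pn)=\tO(\sqrt n/\epsilon)$ bits. We analyze the output
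$$p^{-2}\sum_{i\in R}t_{i,J_i}Z_i/a_i^2$$
as if we never gave up.

Given $R$ and $C$, its mean is $p^{-2}\sum_{i\in R,j\in C}\phi_{i,j}$, which has expectation $\Phi'$. Two terms of this sum are independent unless they share a row or a column. By \eqref{eq:lines}, its variance is at most $n/p^2+2n/p\le3n/p^2$. By \eqref{eq:probe}, the conditional variance of the output is at most
$$3p^{-4}\sum_{i\in R}\Big(\sum_{j\in C}\frac{n_{i,j}^2}{a_i^2}\Big)^2\le3p^{-4}\sum_{i\in R}\sum_{j\in C}\frac{n_{i,j}}{a_i},$$
whose expectation is at most $3n/p^2$. The total variance is at most $6n/p^2=6\epsilon^2n^2$.

\textbf{Case 2: $\epsilon<n^{-1/2}$.} Let $d=\lceil1/(\epsilon\sqrt n)\rceil$. Maintain all row and column sums. For each row, independently keep a Count-Min sketch with parameter $d$, a CountSketch with $d$ counters, and a probe. This takes $\tO(nd)=\tO(\sqrt n/\epsilon)$ bits. Fix the Count-Min coins and assume that all their estimates $\hat n_{i,j}$ are valid, which we can arrange with probability $0.99$.

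After the stream, consider a nonempty row $i$. Put $x_j=\max\{0,\lceil\hat n_{i,j}-a_i/d\rceil\}$ and $y_j=n_{i,j}-x_j$. Then $0\le x_j\le n_{i,j}$ and $y_j\le a_i/d$, so $\lVert x\rVert\le a_i$ and $\lVert y\rVert^2\le a_i^2/d$. Delete $x$ from the CountSketch and the probe, so that they summarize $y$. We have
$$\sum_jt_{i,j}n_{i,j}^2=\sum_jt_{i,j}x_j^2+2\sum_j(t_{i,j}x_j)y_j+\sum_jt_{i,j}y_j^2.$$
The first term is known. By (F1), the second has an unbiased estimate with variance at most $8a_i^4/d^2$. By \eqref{eq:probe}, the third has an independent unbiased estimate with variance at most $3a_i^4/d^2$. Dividing by $a_i^2$ and summing over the rows gives an unbiased estimate of $\Phi'$ with variance at most $11n/d^2\le11\epsilon^2n^2$.

In both cases Chebyshev's inequality gives error $\OO(\epsilon n)$ with probability $0.9$.
\end{proof}

\subsection{Lower Bounds}
The hard tables below may use fewer than $n$ rows and columns. We match the unused rows with the unused columns and insert each matched pair once. This adds a known constant to $\Phi$ and leaves no row or column empty.

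\begin{theorem}[Quantum Lower Bound]\label{thm:qlower}
For $\epsilon\le1/64$, any one-pass quantum algorithm that estimates $V^2$ within $\pm\epsilon$ on insertion-only streams of length at most $7n^{5/2}$ needs $\Omega(\min\{\epsilon^{-2},\sqrt n/\epsilon,n^2\})$ qubits.
\end{theorem}
\begin{proof}
Let $k$ be the largest power of two with $2k\le n$, so that $k>n/4$, and let $T=1/(64\epsilon)$. Let $q$ be the largest power of four with $q\le\min\{k,T^2\}$. Put
$$d=\min\{k,\lfloor T/\sqrt q\rfloor\},\qquad W=4\sqrt q.$$
Then $Wd\le1/(16\epsilon)$ and $qd=\Omega(\min\{T^2,T\sqrt k,k^2\})$. We turn the algorithm into a random access code for $qd$ bits.

Let $h_1,\dots,h_q\in\{\pm1\}^k$ be distinct rows of a Hadamard matrix. Alice holds a uniform $x\in\{\pm1\}^{d\times q}$, and Bob holds a uniform index $(t,s)$. For each $t\in[d]$, let $y_t=\sum_sx_{t,s}h_s$, and let $\bar y_t$ be $y_t$ with its coordinates clipped to $[-W,W]$.

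Clipping moves a number $y$ by at most $y^2/(4W)$, and each coordinate of $y_t$ has fourth moment at most $3q^2$. Hence $\E\lVert y_t-\bar y_t\rVert^2\le3qk/256$. Averaging over $s$, Bessel's inequality gives $\E\langle y_t-\bar y_t,h_s\rangle^2\le3k^2/256$. Since $\langle y_t,h_s\rangle=kx_{t,s}$, Markov's inequality shows that, with probability at least $0.95$,
\begin{equation}\label{eq:gap}
x_{t,s}\langle\bar y_t,h_s\rangle\ge k/2.
\end{equation}

Index the rows and columns by $\mathbb Z_k\times\{\pm1\}$. For every $t\in[d]$ and all $u,\alpha,\alpha'$, Alice inserts $W+\alpha\alpha'\bar y_t(u)$ copies of the cell $((u,\alpha),(u+t,\alpha'))$. Bob considers two continuations, one for each choice of sign. For his own $t$, he inserts $Wd\,(1\pm\alpha\alpha'h_s(u))$ further copies of these cells.

In both tables every such row and column sums to $4Wd$, so the stream has length at most $8kWd+n\le7n^{5/2}$. The squares of the four cells belonging to $u$ and Bob's $t$ sum to $4(W+Wd)^2+4(\bar y_t(u)\pm Wd\,h_s(u))^2$. The two values of $\Phi$ therefore satisfy
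$$\Phi_+-\Phi_-=\frac{\langle\bar y_t,h_s\rangle}{Wd}.$$
Under \eqref{eq:gap}, this difference has sign $x_{t,s}$ and absolute value at least $8\epsilon k>2\epsilon n$.

Alice sends the memory states of a constant number of independent runs. Bob uses half of them for each continuation and takes medians. With probability $0.9$ he learns both $\Phi_+$ and $\Phi_-$ within $\epsilon n$. He thus recovers $x_{t,s}$ with probability $0.85$, and (F4) gives the bound $\Omega(qd)$.
\end{proof}

The tables above have fixed marginals. The extra cost for classical algorithms comes from marginals that vary, and we capture it by a communication problem. Alice holds $x,y\in\{0,1\}^k$. Bob holds a permutation $\pi$ of $[k]$ and a string $w\in\{0,1\}^k$. Let
$$Q=\#\{u\in[k]: x_u\oplus y_{\pi(u)}=w_u\}.$$

\begin{lemma}[Noisy Hidden Matching]\label{lem:bhm}
Let $20/\sqrt k\le\eta\le1/128$. A classical one-way protocol in which Bob estimates $Q$ within $\eta k/8$ with probability $2/3$ needs $\Omega(\sqrt k/\eta)$ bits.
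\end{lemma}
The Fourier calculation behind this lemma is deferred to the appendix.

\begin{theorem}[Classical Lower Bound]\label{thm:clower}
For $n^{-1/2}\le\epsilon\le2^{-14}$, any one-pass classical algorithm that estimates $V^2$ within $\pm\epsilon$ needs $\Omega(\sqrt n/\epsilon)$ bits, even on insertion-only streams of at most $2n$ distinct pairs.
\end{theorem}
\begin{proof}
Let $k=\lfloor n/3\rfloor\ge n/4$. Take \emph{main} rows and columns indexed by $[k]\times\{0,1\}$, together with $k$ auxiliary rows and $k$ auxiliary columns. For each $u$, Alice pairs main row $(u,x_u)$ with auxiliary column $u$, and auxiliary row $u$ with main column $(u,y_u)$. She sends the memory state. For each $u$ and $c\in\{0,1\}$, Bob pairs main row $(u,c)$ with main column $(\pi(u),c\oplus w_u)$.

The table splits into $k$ blocks with four nonzero cells each. In block $u$, the four products $a_ib_j$ are
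\begin{equation}\label{eq:blocks}
2,4,2,1\quad\text{if }x_u\oplus y_{\pi(u)}=w_u,\qquad\qquad 2,2,2,2\quad\text{otherwise.}
\end{equation}
The blocks thus contribute $2k+Q/4$ to $\Phi$, and Bob learns $Q$ within $4\epsilon n$. For $\eta=128\epsilon$ we have $4\epsilon n\le\eta k/8$ and $64/\sqrt k\le\eta\le1/128$, so lemma \ref{lem:bhm} applies.
\end{proof}

\subsection{Comparison of Classical and Quantum Space}
\begin{theorem}[Space Complexity of $V^2$]\label{thm:main}
Let $n\ge2$, $0<\epsilon\le2^{-14}$ and $N\ge7n^{5/2}$. With or without deletions, the worst-case space needed to estimate $V^2$ within $\pm\epsilon$ in one pass is
$$\widetilde\Theta\big(\min\{\sqrt n/\epsilon,\ n^2\}\big)\text{ bits classically},\qquad \widetilde\Theta\big(\min\{\epsilon^{-2},\ \sqrt n/\epsilon,\ n^2\}\big)\text{ qubits quantumly}.$$
\end{theorem}
\begin{proof}
A classical algorithm is also a quantum one. The upper bounds therefore follow from theorems \ref{thm:quantum} and \ref{thm:classical}. Theorem \ref{thm:qlower} gives the quantum lower bound. It also gives the classical one when $\epsilon<n^{-1/2}$, because then $\epsilon^{-2}>\sqrt n/\epsilon$. Theorem \ref{thm:clower} covers the remaining range.
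\end{proof}

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
Additive error & Bits & Qubits\\
\midrule
$\epsilon\ge n^{-1/2}$ & $\sqrt n/\epsilon$ & $\epsilon^{-2}$\\
$n^{-3/2}\le\epsilon\le n^{-1/2}$ & $\sqrt n/\epsilon$ & $\sqrt n/\epsilon$\\
$\epsilon\le n^{-3/2}$ & $n^2$ & $n^2$\\
\bottomrule
\end{tabular}
\caption{One-pass space for $V^2$ when $\epsilon\le2^{-14}$, up to polylogarithmic factors}
\end{table}

\subsection{Other Statistics}
Now read the stream as a directed multigraph on $[n]$ without loops. Let $n_e$ be the multiplicity of the edge $e$. Let $d_u$ be the total degree of the vertex $u$, and $d_u^+$ its out-degree.

\begin{theorem}[Edge Statistics]\label{thm:general}
For $\epsilon\in(0,1)$, there is a one-pass quantum algorithm with $\poly(\log(nN)/\epsilon)$ qubits and the following guarantee on streams with insertions and deletions. Suppose that after the stream it can evaluate a function $f:\mathbb R^5\to[-1,1]$ that is $1$-Lipschitz in each argument and does not depend on the algorithm's coins. Then it estimates
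$$\sum_{e=(u,v):\,n_e>0}\frac{n_e}{m}\,f\Big(\ln n_e,\ \ln d_u,\ \ln d_v,\ \frac{d_u^+}{d_u},\ \frac{d_v^+}{d_v}\Big)$$
within $\pm\epsilon$ with probability $2/3$.
\end{theorem}
The proof, given in the appendix, applies lemma \ref{lem:run} to a table whose rows and cells are both hashed.

Our first application concerns the pointwise mutual information $\iota=\ln(m\,n_{i,j}/(a_ib_j))$ of a pair $(i,j)$ drawn with probability $n_{i,j}/m$. Its mean is the mutual information, which has a small classical sketch \cite{IM}. Its variance behaves differently.

\begin{corollary}[Variance of the Information]
With insertions and deletions, $\Var[\iota]$ can be estimated within $\pm\epsilon$ in one pass with $\poly(\log(nN)/\epsilon)$ qubits. For a sufficiently small constant $\epsilon$, one-pass classical algorithms need $\Omega(\sqrt n)$ bits, even on insertion-only streams of length $\OO(n)$.
\end{corollary}
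\begin{proof}
View the table as a graph on $2n$ vertices, with edges directed from rows to columns. Then $\iota=\ln m+\ln n_e-\ln d_u-\ln d_v$ and $|\iota|\le\ln N$. Clip this expression to $[-\ln N,\ln N]$. After division by $\OO(\log^2N)$, both it and its square are admissible in theorem \ref{thm:general}. Estimating the two moments within $\epsilon/\OO(\log N)$, with a constant number of repetitions, gives the upper bound.

For the lower bound, use the table of theorem \ref{thm:clower} without padding. By \eqref{eq:blocks}, $\Var[\iota]=(\ln2)^2Q/(2k)$. Apply lemma \ref{lem:bhm} with $\eta=1/128$.
\end{proof}

The Max-DiCut value $\mathrm{OPT}$ is the largest number of edges that go from a vertex set to its complement. The next result extends that of \cite{KPV} to deletions and to repeated edges.

\begin{corollary}[Max-DiCut with Deletions]
On streams with insertions and deletions, a one-pass quantum algorithm with $\poly(\log(nN))$ qubits outputs a number in $[0.4844\,\mathrm{OPT},\ \mathrm{OPT}]$ with probability $2/3$.
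\end{corollary}
\begin{proof}
Write $r_u=d_u^+/d_u$. Singer \cite{Singer}, improving on \cite{FJ}, gives a step function $S:[0,1]\to[0,1]$ and a constant $\alpha>0.4844$ such that every directed graph with nonnegative weights $n_e$ satisfies
$$\sum_{e=(u,v)}n_eS(r_u)(1-S(r_v))\ge\alpha\,\mathrm{OPT}$$
(see also \cite[Lemma 5]{KPV}). We smooth $S$. For a small constant $\theta$, let $\bar S(r)=\E\,S\big((r+\theta\xi)/(1+\theta)\big)$ with $\xi$ uniform in $[0,1]$. This function is $(1/\theta)$-Lipschitz, and we extend it by constants outside $[0,1]$.

Draw independent copies $\xi_u$ of $\xi$. Attach to each vertex $u$ a pendant outgoing edge of weight $\theta\xi_ud_u$ and a pendant incoming edge of weight $\theta(1-\xi_u)d_u$. This changes $r_u$ to $(r_u+\theta\xi_u)/(1+\theta)$, adds total weight $2\theta m$, and does not decrease the optimum. Apply the inequality above to the new graph and take expectations. We get
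$$\alpha\,\mathrm{OPT}-2\theta m\ \le\ \sum_{e=(u,v)}n_e\bar S(r_u)(1-\bar S(r_v))\ \le\ \mathrm{OPT},$$
where the upper bound holds because the sum is the expected value of a random cut. By theorem \ref{thm:general} we can estimate the sum within $\theta m$, and we output this estimate minus $\theta m$. Since $\mathrm{OPT}\ge m/4$, the output lies between $(\alpha-16\theta)\mathrm{OPT}$ and $\mathrm{OPT}$.
\end{proof}

\section{Conclusion}
For $\epsilon\le2^{-14}$ and $N\ge7n^{5/2}$, we have determined up to polylogarithmic factors the one-pass space needed to estimate Cram\'er's $V^2$ within $\pm\epsilon$:
\begin{enumerate}
\item \textbf{With classical memory}, it is $\min\{\sqrt n/\epsilon,n^2\}$. No polylogarithmic classical compression of the counter matrix preserves $V^2$.
\item \textbf{With quantum memory}, it is $\min\{\epsilon^{-2},\sqrt n/\epsilon,n^2\}$. On streams of polynomial length, the saving is exponential at constant error, and it disappears at $\epsilon=n^{-1/2}$.
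\end{enumerate}
These bounds concern the size of the dependence in a worst-case stream. An error of $\epsilon$ in $V^2$ is an error of $\epsilon m(n-1)$ in $\chi^2$, so the constant-error estimate does not supply a $p$-value for the $\chi^2$ test.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:bhm}}
Let $x,y,\pi$ be uniform and independent. Under $\mathcal D_0$, the string $w$ is uniform. Under $\mathcal D_1$, each $w_u$ equals $x_u\oplus y_{\pi(u)}$ independently with probability $(1+\eta)/2$.

The means of $Q$ under the two distributions differ by $\eta k/2$. By Chebyshev's inequality, $Q$ deviates from its mean by $\eta k/8$ or more with probability at most $16/(\eta^2k)\le0.04$. Comparing the estimate with the midpoint of the means gives a test whose acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at least $2(2/3-0.04)-1>1/4$. Fix the protocol's coins so that this still holds.

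Let the message have $c-5$ bits, and suppose that $c\le\sqrt k/(100\eta)$. Let $A\subseteq\{0,1\}^{2k}$ be the set of inputs $(x,y)$ consistent with the message. With probability at least $31/32$, its density is at least $2^{-c}$. Fix such an $A$, and write $\widehat A(S,T)$ for the coefficient in (F5) given by $S\subseteq[k]$ on $x$ and $T\subseteq[k]$ on $y$.

Under $\mathcal D_1$, given $A$ and $\pi$, the sign $(-1)^{\sum_{u\in S}w_u}$ has mean $\eta^{|S|}\widehat A(S,\pi(S))$. Let $\Delta_\pi$ be the total variation distance between this conditional law of $w$ and the uniform law. The Cauchy--Schwarz inequality and Parseval's identity give
$$4\E_\pi[\Delta_\pi^2]\le\E_\pi\sum_{S\ne\emptyset}\eta^{2|S|}\widehat A(S,\pi(S))^2=\sum_{l=1}^k\frac{\eta^{2l}}{\binom kl}\sum_{|S|=|T|=l}\widehat A(S,T)^2.$$
For $l\le c$, (F5) with $\mu=l/c$ bounds the inner sum by $(2c/l)^{2l}$. Since $\binom kl\ge(k/l)^l$, term $l$ is at most
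$$\Big(\frac{4\eta^2c^2}{lk}\Big)^l\le(4\cdot10^{-4})^l.$$
The terms with $l>c$ sum to at most $\eta^{2c}2^c\le2\eta^2<2\cdot10^{-4}$. Thus $4\E_\pi[\Delta_\pi^2]<10^{-3}$, and so $\E_\pi[\Delta_\pi]<0.02$.

Bob's views under $\mathcal D_0$ and $\mathcal D_1$ are therefore within total variation distance $1/32+0.02<1/4$, a contradiction. Hence $c>\sqrt k/(100\eta)$. This quantity exceeds $10$, so $c-5=\Omega(\sqrt k/\eta)$.\qed

\subsection*{Proof of Theorem \ref{thm:general}}
Assume that $n$ is a power of two, and identify the edges $e=(e_0,e_1)$ with strings of $2\log_2n$ bits. Let $\gamma\le1/2$ be a negative power of two, to be chosen at the end. We count $m$ exactly. We run the construction below for every power of two $M\le2N$, and keep the one with $m\le M<2m$.

\medskip\noindent\textbf{Step 1: scales.} Let $\rho(x)=\max\{0,1-|\log_2x|\}$ for $x>0$, and $\rho(0)=0$. This function is Lipschitz and vanishes outside $(1/2,2)$. For $x\ge1$ we have $\sum_{W=1,2,4,\dots}\rho(x/W)=1$. So the statistic is the sum, over powers of two $W,D_0,D_1\ge1$, of the \emph{pieces} obtained by multiplying the term of each edge $e$ by
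$$\rho(n_e/W)\,\rho(d_{e_0}/D_0)\,\rho(d_{e_1}/D_1).$$
Since $n_e\le d_{e_\sigma}\le m$, a piece is zero unless $W/2\le D_\sigma\le M$ for both $\sigma\in\{0,1\}$. This leaves $\OO(\log^3N)$ pieces. Fix one of them.

\medskip\noindent\textbf{Step 2: counters.} For each $\sigma$, draw a pairwise independent hash function $h_\sigma$ from the vertices to $M/(\gamma D_\sigma)$ buckets. Independently, draw a pairwise independent hash function $h'_\sigma$ from the edges to $D_\sigma/(\gamma W)$ buckets. Give the edge $e$ the label
$$\lambda_\sigma(e)=\big(h_\sigma(e_\sigma),\,h'_\sigma(e)\big).$$
Both sides have $K=M/(\gamma^2W)$ labels, which we view as bit strings of equal length. The index set $I$ consists of all pairs $(\lambda,r)$, where $\lambda$ is a label and $r$ is a string of $2\log_2n$ bits. Thus $|I|=Kn^2$. For $\lambda=(\kappa,\kappa')$, side $\sigma$ uses the four linear forms
$$x_\sigma=\sum_{\lambda_\sigma(e)=\lambda}n_e,\qquad y_\sigma=\sum_{h_\sigma(u)=\kappa}d_u,\qquad o_\sigma=\sum_{h_\sigma(u)=\kappa}d_u^+,\qquad z_\sigma=\sum_{\lambda_\sigma(e)=\lambda}(-1)^{r\cdot e}n_e.$$
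For an edge $e$, let $c(e)=(x_0,y_0,o_0,x_1,y_1,o_1)$, with side $\sigma$ evaluated at $\lambda_\sigma(e)$. Without collisions this would equal
$$c^*(e)=(n_e,\,d_{e_0},\,d^+_{e_0},\,n_e,\,d_{e_1},\,d^+_{e_1}).$$
We always have $c(e)\ge c^*(e)$ coordinatewise. We measure $x_\sigma$ in \emph{units} of $W$, and $y_\sigma,o_\sigma$ in units of $D_\sigma$.

\medskip\noindent\textbf{Step 3: interpolation.} On the nonnegative orthant define
\begin{align*}
g(x_0,y_0,o_0,x_1,y_1,o_1)={}&\frac W{x_0}\min\Big\{\rho\Big(\frac{x_0}W\Big),\rho\Big(\frac{x_1}W\Big)\Big\}\,\rho\Big(\frac{y_0}{D_0}\Big)\rho\Big(\frac{y_1}{D_1}\Big)\\
&\times f\Big(\ln x_0,\ \ln y_0,\ \ln y_1,\ \min\Big\{1,\frac{o_0}{y_0}\Big\},\ \min\Big\{1,\frac{o_1}{y_1}\Big\}\Big),
\end{align*}
with $g=0$ whenever one of the values of $\rho$ is zero. Where $g\ne0$, each $x_\sigma$ and $y_\sigma$ lies between $1/2$ and $2$ units. Hence $|g|\le2$, and $g$ is $\OO(1)$-Lipschitz in these units. Our piece equals $\sum_en_e^2\,g(c^*(e))/(Wm)$.

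For each of the six coordinates $t$, let the width $L_t$ be the larger of $1$ and $\gamma$ units. Let $\Gamma$ be the grid of points whose coordinate $t$ is a multiple of $L_t$ between $0$ and $2$ units, inclusive. Then $|\Gamma|=\OO(\gamma^{-6})$. Put
$$\bar g(c)=\sum_{p\in\Gamma}g(p)\prod_{t=1}^6\tau_{L_t}(c_t-p_t).$$
Consider an integer point $c\ge0$ with $o_\sigma\le y_\sigma$. If some $x_\sigma$ or $y_\sigma$ is at least $2$ units, then $\bar g(c)=g(c)=0$. Otherwise $c$ lies in the box spanned by $\Gamma$ and the products of tents sum to one. In that case $\bar g(c)$ is an average of values of $g$ at points within $\gamma$ units of $c$ in each coordinate. In both cases
\begin{equation}\label{eq:interp}
|\bar g(c)-g(c)|=\OO(\gamma).
\end{equation}

\medskip\noindent\textbf{Step 4: one run.} Draw $p\in\Gamma$ and signs $\beta_0,\beta_1$ uniformly and independently. Apply lemma \ref{lem:run} with widths $L_t$ and offsets $p_t$ on the six coordinates above, and with width $2W$ and offset $2W\beta_\sigma$ on $z_\sigma$. Let $U_\sigma$ be the Hadamard transform on $r$, followed by the permutation $(\lambda,e)\mapsto(\lambda\oplus\lambda_\sigma(e),e)$. From the resulting sign $\zeta$, output
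$$\Upsilon=\frac{16WK|\Gamma|}{m}\,g(p)\,\beta_0\beta_1\zeta.$$
Since $WK/m\le2\gamma^{-2}$, we have $|\Upsilon|=\OO(\gamma^{-8})$. The function $f$ is used only in this last step.

Fix the hash functions and a point $p$ with $g(p)\ne0$. Let $T_\sigma(\lambda)$ be the product of the tents of $x_\sigma,y_\sigma,o_\sigma$. The offset of $x_\sigma$ is a grid value below $2W$, so $T_\sigma(\lambda)\ne0$ implies $|z_\sigma|\le x_\sigma<2W$. As in lemma \ref{lem:div},
$$\E_{\beta_\sigma}\big[\beta_\sigma v_\sigma(\lambda,r)\big]=T_\sigma(\lambda)\,\frac{z_\sigma(\lambda,r)}{4W}.$$
The Hadamard transform takes $z_\sigma(\lambda,\cdot)$ to the vector whose entry at $e$ is $n\,n_e$ if $\lambda_\sigma(e)=\lambda$, and zero otherwise. Thus $U_\sigma\E[\beta_\sigma v_\sigma]$ has the entry $n\,n_eT_\sigma(\lambda_\sigma(e))/(4W)$ at $(0,e)$ for each $e$, and it vanishes elsewhere. Lemma \ref{lem:run} gives
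$$\E[\beta_0\beta_1\zeta]=\frac1{16W^2K}\sum_en_e^2\,T_0(\lambda_0(e))\,T_1(\lambda_1(e)).$$
Averaging over $p$, we find that the mean of $\Upsilon$ given the hash functions is $\sum_en_e^2\,\bar g(c(e))/(Wm)$.

\medskip\noindent\textbf{Step 5: collisions.} If $n_e\ge2W$, or if $d_{e_\sigma}\ge2D_\sigma$ for some $\sigma$, then $\bar g(c(e))=g(c^*(e))=0$. Consider any other edge $e$. By pairwise independence, the expected excess of $c(e)$ over $c^*(e)$ in the coordinates $y_\sigma$ and $o_\sigma$ is at most $2m\cdot\gamma D_\sigma/M\le2\gamma D_\sigma$. In the coordinate $x_\sigma$, separate the edges $e'\neq e$ with $e'_\sigma=e_\sigma$ from the others. The expected excess is at most
$$d_{e_\sigma}\frac{\gamma W}{D_\sigma}+\frac mK\le3\gamma W.$$
By \eqref{eq:interp} and the Lipschitz property, $\E|\bar g(c(e))-g(c^*(e))|=\OO(\gamma)$. These edges satisfy $n_e^2/(Wm)\le2n_e/m$, so $\E[\Upsilon]$ is within $\OO(\gamma)$ of our piece.

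Finally, take $\gamma$ to be a sufficiently small constant times $\epsilon/\log^3N$, rounded down to a power of two. For each piece, average $\poly(1/\gamma)$ independent runs, each with fresh hash functions. By Hoeffding's inequality and a union bound, every piece is estimated within $\OO(\gamma)$ with probability $2/3$, and then the total error is at most $\epsilon$. Each run uses $\poly(\log(nN/\epsilon))$ bits and qubits, so the total space is $\poly(\log(nN)/\epsilon)$.\qed

\end{document}
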